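# The Rigidity of Parallel Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditionally independent outcomes can reveal an unmeasured confounder within each exposure group, but causal inference also requires matching its values between groups. For a categorical confounder, the absence of qualitative interaction with the exposure supplies this matching. For a continuous scalar confounder it is known not to. We show that this failure is a one-dimensional phenomenon. In a nonparametric model with additive errors of unknown distribution, no qualitative interaction identifies all potential outcome distributions when the confounder is bounded, has dimension $r\ge2$, and satisfies a rank condition that can hold with $r+1$ outcomes. The exposure may affect every outcome, nonlinearly and heterogeneously. The rank condition is sharp. For unbounded confounders we prove identification for almost every mean function. We also show that the matching is Lipschitz stable and derive an estimator.

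*Keywords:* Causal inference; Latent confounding; Multivariate outcome; Nonparametric identification; Web geometry.

## 1 Introduction

Methods that use auxiliary measurements to remove unmeasured confounding usually rest on an exclusion restriction. Negative control and proxy methods need a measurement that the exposure does not affect (Miao et al., 2018; Deaner, 2023; Guo et al., 2026). Factor adjustment needs many such measurements, although their identity may be unknown (Wang et al., 2017). Without these restrictions, a linear factor structure yields only bounds and sensitivity analyses (Zheng et al., 2024).

Zhou et al. (2024) proposed using parallel outcomes, which are conditionally independent and may all respond to the exposure. With a categorical confounder, they recover the latent classes within each exposure group. They then match the classes between groups by assuming no qualitative interaction, meaning that the exposure does not change how an outcome ranks the classes. As they point out, this fails for a continuous scalar confounder, because an interval has infinitely many increasing maps onto itself. Their continuous theorem therefore assumes that the confounder does not modify the effect on one outcome, on a known scale. Their theorem for an $r$-dimensional confounder assumes a linear model, at least $2r+3$ outcomes and at least $r+1$ null effects.

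In this paper, we show that the ordinal assumption works again once the confounder has two or more dimensions. Each outcome ranks the confounder values in its own way, and a valid matching must respect all the rankings at once. Theorem 1 proves that, for a bounded confounder satisfying a rank condition, only one matching does so. No null effects, effect homogeneity, known scale or knowledge of $r$ is needed. Theorem 2 shows that the rank condition is sharp, Theorem 3 treats unbounded confounders, and Theorem 4 gives stability.

As an example, suppose that smoking affects several biomarkers, each monotone in the confounders. If diet is the only confounder, then no number of biomarkers identifies the effects. If diet and physical activity both confound, and three biomarkers weigh them in different proportions, then those three suffice under our conditions.

The matching problem has been studied for discrete confounders by Gardner (2020) and Jun and Zincenko (2026). For continuous confounders, Deaner (2023, Appendix A) drops the exclusion restriction under a rank invariance condition and in general obtains bounds.

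Our proofs use ideas from several other fields. The level sets of the outcome means form a *web* (Blaschke and Bol, 1938), and Debreu (1960) used webs to obtain cardinal scales from ordinal information. It is known that topological equivalences of nonsingular webs are smooth (Dufour and Jean, 1985) and that differential invariants can make a web locally rigid (Goldberg and Lychagin, 2006). For linear indices, Babaie-Zadeh et al. (2002) and Lyu and Fu (2022) identify coordinatewise distortions up to affine maps. Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain identification by iterating monotone maps. Our deconvolution step adapts Gassiat et al. (2022). To our knowledge, the global rigidity theorem, its stability and their causal consequences are new.

## 2 A framework for parallel outcomes without qualitative interaction

Let $X$ be an exposure, $U$ a latent confounder, and $Y(x)=(Y^{(1)}(x),\dots,Y^{(p)}(x))$ the potential outcomes. We observe $X$ and $Y=Y(X)$. Baseline covariates are suppressed, all spaces are standard Borel, and all maps are measurable. Let $\pi_x$ be the law of $U$ given $X=x$. We write $g\nu$ for the image of a measure $\nu$ under a map $g$, and $\sim$ for mutual absolute continuity.

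*Assumption 1* (Parallel outcomes). For every $x$,
$$Y^{(j)}(x)=m_j(U,x)+\epsilon_j(x),\qquad j=1,\dots,p,$$
where $(U,X),\epsilon_1(x),\dots,\epsilon_p(x)$ are mutually independent and the errors have mean zero.

*Assumption 2* (Positivity). For all $x,x'$, $\pi_x\sim\pi_{x'}$.

*Assumption 3* (No qualitative interaction). For all $j,u,u'$, the sign of $m_j(u,x)-m_j(u',x)$, which may be zero, does not depend on $x$.

The error law $Q_x$ is unknown and may change with $x$. Assumption 3 is equivalent to
$$m_j(u,x)=h_{j,x}\{f_j(u)\}\tag{1}$$
for some functions $f_j$ and strictly increasing functions $h_{j,x}$; for instance, one can take $f_j=m_j(\cdot,x_0)$. It allows additive effects, multiplicative effects and unknown links. Call a map $g(t)=(g_1(t_1),\dots,g_p(t_p))$ *coordinatewise increasing* if each $g_j$ is strictly increasing. In vector form, (1) says that $m(u,x)=h_x\{f(u)\}$ with $h_x$ coordinatewise increasing.

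Let $\mu_x$ be the law of $T=m(U,x)$ given $X=x$, so that $Y$ has conditional law $\mu_x*Q_x$. Some restriction must prevent the errors from being absorbed into $U$.

*Assumption 4* (Redundancy). For every $x$, $\mu_x$ is sub-Gaussian. For every $x$ and $j$, the conditional law under $\mu_x$ of $T_j$ given the other coordinates is a point mass with positive probability.

The second part holds if any $p-1$ of the means determine the remaining one.

Two models are *observationally equivalent* if they give the same law of $X$ and the same laws $\mu_x*Q_x$. The potential outcome distributions are *identifiable* if every observationally equivalent model satisfying Assumptions 1–4 gives the same law of $Y(x)$ given $X=x'$, for all $x,x'$. The competing model may have any latent space, and its mean functions need not be continuous.

## 3 Nonparametric identification with a bounded confounder

We first reduce identification to a geometric question. All proofs are in the Supplementary Material.

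*Lemma 1.* Suppose that two observationally equivalent models satisfy Assumptions 1 and 4. If $\mu_x$ has bounded support in one of them, then they have the same $\mu_x$ and $Q_x$.

Let $\nu$ be a probability measure on $\mathbb R^p$ with marginals $\nu_j$. A *symmetry* of $\nu$ is a coordinatewise increasing map $g$, with $g_j$ defined $\nu_j$-almost everywhere, such that $g\nu\sim\nu$. Call $\nu$ *rigid* if every symmetry is the identity almost everywhere. By Assumption 2, either all the measures $f\pi_x$ are rigid or none is.

*Lemma 2.* Suppose that Assumptions 1–4 hold. If $f\pi_x$ is rigid, then every model satisfying these assumptions with the same laws $\mu_x$ and $Q_x$ gives the same law of $Y(x)$ given $X=x'$, for all $x,x'$. Conversely, if $X$ is binary, the means are bounded and $f\pi_x$ is not rigid, then the potential outcome distributions are not identifiable.

We illustrate the main idea with $r=2$ and $f(u)=(u_1,u_2,F(u_1,u_2))$. A smooth symmetry preserves this surface, so $g_3\{F(t_1,t_2)\}=F\{g_1(t_1),g_2(t_2)\}$. Differentiating in each variable and eliminating $g_3'$ gives
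$$\frac{g_1'(t_1)}{g_2'(t_2)}=\frac{R(t_1,t_2)}{R\{g_1(t_1),g_2(t_2)\}},\qquad R=\frac{\partial_1F}{\partial_2F}.\tag{2}$$
If $F$ is linear, then $g_1$ and $g_2$ are affine, and an increasing affine map of a bounded interval onto itself is the identity. With a scalar confounder there is no second variable, and no equation like (2) arises. The following conditions allow a general argument.

*Condition 1* (Bounded confounder). The common support $\mathcal U$ of the $\pi_x$ is a compact connected smooth manifold of dimension $r\ge1$, with or without boundary, such as a ball in $\mathbb R^r$. The map $f$ in (1) can be chosen smooth and one-to-one.

*Condition 2* (No isolated direction). For every $u\in\mathcal U$ and every line $\ell$ through the origin, the gradients $\nabla f_j(u)$ that do not lie in $\ell$ have rank $r$.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, and let $M=f(\mathcal U)$.*

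*(i) The identity is the only coordinatewise increasing map of $M$ onto itself.*

*(ii) Under Assumptions 1–4, the potential outcome distributions are identifiable.*

Condition 2 says that the Jacobian keeps full rank after deleting any row together with all rows parallel to it. It forces $r\ge2$ and $p\ge r+1$. For $r=2$, it asks only for three pairwise non-parallel gradients at each point, and the three outcomes may change from point to point. Theorem 1 places no smoothness condition on the exposure effects $h_x$, and no condition on the dependence between $U$ and $X$ beyond positivity. The proof identifies the maps $h_x\circ h_{x'}^{-1}$ almost everywhere, and hence also the law of the conditional effects $m(U,x)-m(U,x')$.

*Remark 1.* Supports with corners, such as a cube, can also be handled. Theorem 1 holds if $\mathcal U\subset\mathbb R^r$ is a convex body, $r\ge2$, $f$ is smooth and one-to-one, and any $r$ of $\nabla f_1,\dots,\nabla f_{r+1}$ are linearly independent everywhere; see §S3.

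*Remark 2.* Additive errors and Assumption 4 serve only to identify $\mu_x$ and the law of $Y$ given $(T,X)$. For example, both can be replaced by the assumption that the outcomes are conditionally independent Poisson counts with means $m_j$, together with latent ignorability. The generating function of $Y$ then gives the Laplace transform of $\mu_x$.

The next result shows that Condition 2 is sharp.

**Theorem 2.** *Let $X\in\{0,1\}$ and suppose that Assumptions 1–4 hold.*

*(i) Let each $\pi_x$ be equivalent to Lebesgue measure on $[0,1]$, and let every $m_j(\cdot,x)$ be continuous and strictly monotone. For any $p\ge2$, the identified set for $E\{Y^{(j)}(1)\mid X=0\}$ is the whole open interval between $m_j(0,1)$ and $m_j(1,1)$.*

*(ii) Let $f(u)=Au$, where the $p\times r$ matrix $A$ has rank $r$ and violates Condition 2. There is a smooth convex body $\mathcal U$ such that the potential outcome distributions are not identifiable whenever the $\pi_x$ are equivalent to Lebesgue measure on $\mathcal U$.*

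Thus, among linear indices of rank $r$ satisfying Assumption 4, identification holds on every smooth convex support if and only if Condition 2 holds.

## 4 Identification with an unbounded confounder

Boundedness cannot simply be dropped from Theorem 1. If $f(u)=Au$ and $U$ is Gaussian given $X$, then every translation $t\mapsto t+Ac$ is a symmetry. This is the ambiguity that sparsity assumptions remove in linear models. We now show that such symmetries are exceptional.

Unbounded means require a nonlinear analogue of the condition of Anderson and Rubin (1956).

*Condition 3* (Redundancy in half the outcomes). For every $x$ and $j$, and every index set $S\not\ni j$ with $|S|\ge\lceil p/2\rceil-1$, the conditional law under $\mu_x$ of $T_j$ given $T_S$ has an atom with positive probability.

*Lemma 3.* Two observationally equivalent models satisfying Assumptions 1 and 4 and Condition 3 have the same $\mu_x$ and $Q_x$.

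Fix any smooth $f^0:\mathbb R^r\to\mathbb R^p$ and any smooth positive function $w$. Put
$$f^\theta=f^0+wP_\theta,$$
where $P_\theta:\mathbb R^r\to\mathbb R^p$ is the polynomial map of degree at most $d$ with coefficient vector $\theta$.

**Theorem 3.** *Let $r\ge2$, $p\ge r+1$ and $d\ge4(r+5)^2$. For Lebesgue almost every $\theta$, the measure $f^\theta\pi$ is rigid for every absolutely continuous law $\pi$ on $\mathbb R^r$. Moreover, for almost every $\theta$, every model satisfying Assumptions 1–4 with $f=f^\theta$ and absolutely continuous $\pi_x$ has the following properties.*

*(i) If its means are bounded, then its potential outcome distributions are identifiable.*

*(ii) If $p\ge2r+1$, then it satisfies Condition 3, and its potential outcome distributions are identifiable among models satisfying that condition.*

The exceptional set does not depend on the law of $U$, the exposure mechanism or the effects $h_x$. Taking $f^0$ linear and $w(u)=e^{-|u|^2}$ shows that, when $p\ge2r+1$, arbitrarily small perturbations of the linear Gaussian model are identified with no null effects. The proof uses only the local shape of the mean surface and makes no use of the boundary of the support.

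## 5 Estimation

Let $X\in\{0,1\}$, $q=\operatorname{pr}(X=1)$ and $\Delta=E\{Y(1)-Y(0)\}$. Take $f=m(\cdot,0)$ and write $\tau=h_1$. Then
$$\Delta=(1-q)\int\{\tau(t)-t\}\,\mu_0(dt)+q\int\{t-\tau^{-1}(t)\}\,\mu_1(dt).\tag{3}$$
Let $\mathcal H_L$ be the class of coordinatewise increasing maps of $\mathbb R^p$ whose components have all difference quotients in $[1/L,L]$. Let $M_x$ be the support of $\mu_x$, and let $d_H$ denote Hausdorff distance.

Given nonempty compact estimates $\widehat M_x$, choose
$$\widehat\tau\in\arg\min_{g\in\mathcal H_L}d_H\{g(\widehat M_0),\widehat M_1\}.$$
Define $\widehat\Delta$ by substituting $\widehat\tau$, probability measures $\widehat\mu_x$ and $\widehat q\in[0,1]$ in (3). Let $\eta=\max_xd_H(\widehat M_x,M_x)$. Let $\omega$ be the largest 1-Wasserstein distance between corresponding one-dimensional marginals of $\widehat\mu_x$ and $\mu_x$.

**Theorem 4.** *Suppose that Conditions 1 and 2 hold and that no $\nabla f_j$ vanishes on $\mathcal U$. For every $L$ there is a constant $C$ such that*
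$$\sup_{t\in M}|g(t)-t|\le C\,d_H\{g(M),M\}\qquad(g\in\mathcal H_L).\tag{4}$$
*If also Assumptions 1–3 hold and $\tau\in\mathcal H_L$, then $|\widehat\Delta-\Delta|\le C'(\eta+\omega+|\widehat q-q|)$, where $C'$ does not depend on the estimates.*

Matching the groups therefore costs only a constant factor beyond estimating each group separately. With errors of fixed size and unknown law, rates for the latter problem are logarithmic (Capitao-Miniconi et al., 2023). Polynomial rates are available when each outcome is a score formed from many items.

*Corollary 1.* In the second part of Theorem 4, replace Assumption 1 by the following. Latent ignorability holds, $m_j(u,x)=E(Y^{(j)}\mid U=u,X=x)$, and each $Y^{(j)}$ is an average of $K$ items in $[0,1]$ that are independent given $(U,X)$. Suppose that $m$ and the law of $(U,X)$ do not depend on $K$, that $0<q<1$, and that each $\pi_x$ has a density bounded away from zero on $\mathcal U$. From $n$ independent observations, let $\widehat\mu_x$ be the empirical law of $Y$ in group $x$, $\widehat M_x$ its support, and $\widehat q$ the exposed fraction. Then
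$$|\widehat\Delta-\Delta|=O_p\{(\log n/n)^{1/r}+(\log n/K)^{1/2}\}.$$

## 6 Discussion

Our results show that parallel outcomes can identify causal effects under continuous confounding while treating all outcomes symmetrically. A confounder of dimension two or more is in this respect easier to handle than a scalar one.

The results have limits. Assumption 3 is imposed on every outcome used, whereas the categorical theorem of Zhou et al. (2024) needs its analogue for only one. Their continuous theorem allows nonadditive errors, so its assumptions and ours are not nested. For linear $f$, Theorem 1 relies on the common bounded support to fix location and scale. We do not claim that the rate in Corollary 1 is optimal, and we leave efficient computation and confidence intervals open.

## Supplementary Material

### S1 Proofs of Lemmas 1–3

*Proof of Lemmas 1 and 3.* Fix $x$, and mark the second model with tildes. Let $\Phi,\tilde\Phi$ be the characteristic functions of $T,\tilde T$, with marginal versions $\Phi_j,\tilde\Phi_j$. By sub-Gaussianity, they are entire of order at most two.

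Near the origin, divide the characteristic function of $Y$ by the product of its marginal characteristic functions. The errors cancel, and we obtain
$$\tilde\Phi(z)=\Phi(z)\prod_ja_j(z_j),\qquad a_j=\tilde\Phi_j/\Phi_j.$$
This extends to $\mathbb C^p$ as an identity of meromorphic functions.

Suppose that $a_j$ has a pole at $\zeta$. Then $\Phi$ vanishes at $z_j=\zeta$ for a dense set of values of the other arguments, and hence for all of them. By uniqueness of Fourier transforms, $E(e^{i\zeta T_j}\mid T_{-j})=0$ almost surely. This contradicts Assumption 4. Exchanging the models shows that $a_j$ has no zeros either.

By Hadamard's factorization theorem, $a_j$ is the exponential of a polynomial of degree at most two. Since $ET=E\tilde T$,
$$\tilde\Phi(z)=\Phi(z)\exp\Big(-\sum_jd_jz_j^2/2\Big),\qquad d_j=\operatorname{var}\tilde T_j-\operatorname{var}T_j.$$
Let $S_+=\{j:d_j>0\}$ and $S_-=\{j:d_j<0\}$. On the coordinates outside $S_-$, the vector $\tilde T$ is distributed as $T$ plus independent Gaussian errors in the coordinates $S_+$. Hence:

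$(*)$ For $j\in S_+$, the conditional law of $\tilde T_j$ given the coordinates outside $S_-\cup\{j\}$ is almost surely absolutely continuous.

For Lemma 1, suppose that $T$ is bounded. Then $S_-$ is empty, since for $j\in S_-$ the law of $T_j$ would have a Gaussian convolution factor. By $(*)$ and Assumption 4, $S_+$ is also empty.

For Lemma 3, we may assume by symmetry that $|S_-|\le|S_+|$. The conditioning set in $(*)$ then has at least $\lceil p/2\rceil-1$ elements. Condition 3 forces $S_+$ to be empty, and therefore $S_-$ too.

In both cases $\Phi=\tilde\Phi$. The zeros of $\Phi_j$ are isolated, so the error characteristic functions agree by continuity. ∎

*Proof of Lemma 2.* Write $\nu^x=f\pi_x$. Fix $x,x'$ and put $\tau=h_x\circ h_{x'}^{-1}$. Given $X=x'$, the vector $Y(x)$ has law $(\tau\mu_{x'})*Q_x$. The corresponding map $\tilde\tau$ of the second model satisfies $\tilde\tau\mu_{x'}\sim\mu_x$ by Assumption 2. Therefore
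$$g=h_x^{-1}\circ\tilde\tau\circ h_{x'}$$
is defined almost everywhere, is coordinatewise increasing, and satisfies $g\nu^{x'}\sim\nu^x\sim\nu^{x'}$. Rigidity gives $\tilde\tau=\tau$ almost everywhere under $\mu_{x'}$, which proves the first claim.

For the converse, label the exposure levels $0,1$ and let $g$ be a nontrivial symmetry. Define a model whose latent variable lies in $\mathbb R^p$ by
$$\tilde\pi_0=\nu^0,\quad\tilde\pi_1=g^{-1}\nu^1,\quad\tilde m(\cdot,0)=h_0,\quad\tilde m(\cdot,1)=h_1\circ g,$$
with the same error laws. It satisfies Assumptions 1–4 and is observationally equivalent to the original model. In it, $Y(1)$ given $X=0$ has law $(h_1g\nu^0)*Q_1$.

A strictly increasing map that preserves a probability measure on the line is the identity almost everywhere. Hence $h_1g\nu^0\ne h_1\nu^0$. Both measures have bounded support, so their characteristic functions are entire and cannot agree near the origin. They therefore remain different after convolution with $Q_1$. ∎

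### S2 Proof of Theorem 1

By Conditions 1 and 2, $f$ is an embedding. Thus $M$ is a compact connected smooth manifold, and the differentials $dt_1,\dots,dt_p$ on $M$ satisfy Condition 2. Let $I_j$ be the compact interval of values of $t_j$ on $M$.

Let $g$ be a coordinatewise increasing map of $M$ onto itself. Each $g_j$ is an increasing bijection of $I_j$, and hence a homeomorphism. So $g$ is a homeomorphism of $M$, and it preserves $\partial M$. Each coordinate of an orbit is monotone, so the limits
$$\alpha(t)=\lim_{n\to\infty}g^{-n}(t),\qquad\beta(t)=\lim_{n\to\infty}g^n(t)$$
exist and are fixed points. We describe $g$ near its fixed points and then use $\alpha$ to obtain a contradiction.

**Step 1: charts.** Fix any $a\in M$. Choose an index set $B$ such that $(dt_b)_{b\in B}$ is a basis at $a$. If $a\in\partial M$, require also that no $dt_b$ vanishes on the tangent space of $\partial M$. The covectors vanishing on that space form a line, so Condition 2 makes this choice possible.

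The coordinates $s=t_B$ identify a neighbourhood $N$ of $a$ in $M$ with a set $\Omega$. Here $\Omega$ is an open box $D$ centred at $a_B$ if $a$ is interior. Otherwise $\Omega=D\cap\{\psi\ge0\}$, where $\psi$ is smooth and $\nabla\psi(a_B)$ is nonzero and parallel to no coordinate axis. In either case, for every $b\in B$ there are interior points of $M$ arbitrarily near $a$ with $s_b=a_b$. In particular,
$$a_b\text{ is an interior point of }I_b\qquad(b\in B).\tag{S1}$$

On $N$, write $t_k=F^k(s)$, with $F^k$ smooth on $D$. Fix $b\in B$ and apply Condition 2 to the line spanned by $dt_b$. This gives $k\notin B$ and $c\in B\setminus\{b\}$ such that $F=F^k$ has $\partial_bF\ne0$ and $\partial_cF\ne0$ at $a_B$. Shrink $D$ so that these inequalities hold throughout $D$, for every $b$. Put
$$R=\partial_bF/\partial_cF,\qquad\rho=\partial_b\log|R|.$$
The objects $k,c,F,R,\rho$ depend on $b$.

**Step 2: smoothness near a fixed point.** This step is a version of the regularity result of Dufour and Jean (1985). Suppose that $g(a)=a$, and write $gs=(g_b(s_b))_{b\in B}$. For $s\in\Omega$ near $a_B$,
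$$g_k\{F(s)\}=F(gs).\tag{S2}$$

Let $s$ be an interior point. The function $F$ is a local diffeomorphism in $s_b$ alone and in $s_c$ alone. By (S2), differentiability of $g_b$ at $s_b$, of $g_k$ at $F(s)$, and of $g_c$ at $s_c$ are therefore equivalent. The monotone function $g_c$ is differentiable almost everywhere, and $s_c$ can be varied with $s_b$ fixed. So $g_b$ is differentiable at $s_b$, and all three derivatives exist at every such $s$. Differentiating (S2) gives
$$g_b'(s_b)=g_c'(s_c)\,R(s)/R(gs).\tag{S3}$$

If $g_c'(s_c)=0$, then (S3) makes $g_b$ constant on an interval, which is impossible. With the other coordinates fixed, (S3) is a smooth differential equation for $g_b$. Hence $g_b$ is smooth with positive derivative near $s_b$. Choosing $s_b=a_b$ shows that this holds near $a_b$, for every $b\in B$.

By continuity, (S3) holds on $\Omega$ near $a_B$, including the boundary. Put $\lambda_b=g_b'(a_b)$. Evaluating (S3) at $a_B$ gives $\lambda_b=\lambda_c$. Thus
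$$\text{every value among }(\lambda_b)_{b\in B}\text{ occurs at least twice.}\tag{S4}$$
Logarithmic differentiation of (S3) in $s_b$ also gives
$$g_b''(s_b)/g_b'(s_b)=\rho(s)-\rho(gs)\,g_b'(s_b).\tag{S5}$$

**Step 3: if $\lambda_b=1$, then $g_b$ is the identity near $a_b$.** Translate so that $a_B=0$. Let $B_0=\{b:\lambda_b=1\}$, and write $s=(y,z)$ with $y=s_{B_0}$. By (S5), near the origin in $\Omega$,
$$|g_b''(s_b)|\le C\{|gs-s|+|g_b'(s_b)-1|\}.\tag{S6}$$

Fix $b_0\in B_0$ and a sign. We construct a path $s(\sigma)=(\sigma y^0,z(\sigma))$ in $\Omega$, for small $\sigma\ge0$, such that $s(0)=0$, the entry $y^0_{b_0}$ is nonzero with the given sign, and
$$|gs-s|\le C|gy-y|\quad\text{along the path.}\tag{S7}$$
There are three cases.

- If $a$ is interior, take $z=0$ and any $y^0$ with the required sign.
- If $a\in\partial M$ and $\nabla_z\psi(0)=0$, take $z=0$ and $y^0\cdot\nabla_y\psi(0)>0$. Either sign of $y^0_{b_0}$ is available because $\nabla\psi(0)$ is parallel to no axis.
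- If $a\in\partial M$ and $\partial\psi/\partial z_i\ne0$ at the origin for some $i$, consider $\{\psi=0,\ z_l=0\text{ for }l\ne i\}$. Near the origin this is a smooth graph $z=\zeta(y)$ over a full neighbourhood of $y=0$. The map $g$ preserves it locally, so $g(y,\zeta(y))=(gy,\zeta(gy))$. Take $z(\sigma)=\zeta(\sigma y^0)$.

Along the path, put
$$e(\sigma)=\sum_{b\in B_0}\{|g_b(s_b)-s_b|+|g_b'(s_b)-1|\}.$$
We have $e(0)=0$, and (S6) and (S7) give $e(\sigma)\le C\int_0^\sigma e$. By Gronwall's inequality, $e=0$. Using both signs proves the claim.

**Step 4: $\alpha$ is continuous on a dense connected set.** For each fixed point $a$, choose a smaller box $D_a$ centred at $a_B$, with closure in $D$. Let $N_a$ be the corresponding part of $N$. By Steps 2 and 3, we can arrange that $g^{\pm1}(N_a)\subset N$ and that the following hold on the $b$th side of $D_a$.

- If $\lambda_b=1$, then $g_b$ is the identity.
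- If $\lambda_b<1$, then $g_b$ strictly decreases every nonzero distance to $a_b$, and $g_b^{-1}$ strictly increases it.
- If $\lambda_b>1$, then the same holds with $g_b$ and $g_b^{-1}$ exchanged.

Call $a$ a *source* if no $\lambda_b$ is less than one. For a source, $g^{-1}(N_a)\subset N_a$. On $N_a$, the map $\alpha$ keeps the coordinates in $B_0$ and replaces the other coordinates in $B$ by those of $a$. So $\alpha$ is continuous on $N_a$.

If $a$ is not a source, define
$$Z_a=\{t\in N_a:\ t_b=a_b\text{ whenever }\lambda_b<1\}.$$
This set is $\sigma$-compact and, by (S4), homeomorphic to a subset of $\mathbb R^{r-2}$. Cover the compact set of fixed points by finitely many $N_a$. Let $E$ be the union of $g^n(Z_a)$ over all integers $n$ and all non-sources $a$ in this cover.

Take $t\notin E$. Then $\alpha(t)\in N_a$ for some $a$ in the cover, and $g^{-n}(t)\in N_a$ for all large $n$. If $\lambda_b<1$, then the fixed point $\alpha(t)$ has $b$th coordinate $a_b$. The distance $|g_b^{-n}(t_b)-a_b|$ is then eventually nondecreasing and tends to zero, so it is zero. As $t\notin E$, the point $a$ must be a source. Since $\alpha=\alpha\circ g^{-n}$, the map $\alpha$ is continuous at $t$.

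We now use two facts from dimension theory (Hurewicz and Wallman, 1941, Theorem III 2, and Theorem IV 4 with its corollaries). A separable metric space that is a countable union of closed sets of dimension at most $r-2$ has dimension at most $r-2$. A subset of that dimension does not disconnect a connected $r$-manifold. Such a subset also has empty interior. It follows that
$$W=(M\setminus\partial M)\setminus E$$
is connected and dense in $M$.

**Step 5: proof of (i).** Suppose that $g(t^0)\ne t^0$, and take a chart at $a=\beta(t^0)$. The orbit of $t^0$ eventually lies in $N_a$ and contains no fixed point. Some coordinate $b\in B$ therefore moves at every step while converging to $a_b$. This requires $\lambda_b<1$. Thus $a_b$ is an isolated fixed point of $g_b$, and it repels under $g_b^{-1}$.

By (S1) and density, $W$ contains points $t^-$ and $t^+$ with $t_b^-<a_b<t_b^+$. Their backward limits satisfy $\alpha_b(t^-)<a_b<\alpha_b(t^+)$. By Step 4, $\alpha_b(W)$ is an interval, so it contains a neighbourhood of $a_b$. Every point of $\alpha_b(W)$ is fixed by $g_b$. This contradicts the isolation of $a_b$ and proves (i).

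**Step 6: proof of (ii).** The measure $\nu=f\pi_x$ has support $M$. Let $g$ be a symmetry of $\nu$. After deleting a null set, $g_j$ is an increasing bijection between two dense subsets of $I_j$. It therefore extends to an increasing homeomorphism of $I_j$. The extension satisfies
$$g(M)=\operatorname{supp}(g\nu)=\operatorname{supp}\nu=M.$$
By (i), $\nu$ is rigid. Each $h_{j,x}$ is monotone on the compact interval $I_j$ and hence bounded. Lemmas 1 and 2 complete the proof. ∎

### S3 Proof of Remark 1

Take $B=\{1,\dots,r\}$ and $k=r+1$ at every point. For $b\in B$, fix any $c\in B\setminus\{b\}$. The functions $R$ and $\rho$ are now defined on all of $M$, and $|\rho|\le C$ by compactness.

Let $g$ be a coordinatewise increasing map of $M$ onto itself. It maps interior points to interior points. The derivation of (S3) and (S5) applies at every interior point $t$, using one chart at $t$ and another at $g(t)$. Every interior value of $I_b$ is attained at such a point, because the interior of $M$ is connected and dense. Hence $v=1/g_b'$ satisfies $|v'|\le C(v+1)$ on the interior of $I_b$.

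By the mean value theorem, $v=1$ somewhere. Gronwall's inequality gives $v\le C_1=2e^{C|I_b|}$, so $g_b^{-1}$ is $C_1$-Lipschitz. The same bound applies to every iterate $g^n$. Therefore
$$|g_b(y)-y|\le C_1|g_b^{n+1}(y)-g_b^n(y)|\to0.$$

Every orbit thus has constant $t_B$. It converges, and $t_B$ is one-to-one near its limit, so the orbit is constant. This proves (i), and Step 6 gives (ii). ∎

### S4 Proof of Theorem 2

(i) For $\gamma>0$, replace $m(u,1)$ by $m(u^\gamma,1)$ and replace $\pi_1$ by its image under $u\mapsto u^{1/\gamma}$. The assumptions and the observed law are unchanged. The target becomes $\int m_j(u^\gamma,1)\,\pi_0(du)$. This is continuous in $\gamma$, with limits $m_j(1,1)$ as $\gamma\to0$ and $m_j(0,1)$ as $\gamma\to\infty$.

Conversely, by Lemma 1 and Assumption 2, every compatible value is the mean of a law equivalent to the $j$th marginal of $\mu_1$. It therefore lies in the stated open interval.

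(ii) There is a line $\ell$ such that the rows of $A$ outside $\ell$ span a proper subspace. Since $A$ has rank $r$, this subspace is complementary to $\ell$. After a linear change of $u$, each $f_j$ is either a nonzero multiple $a_ju_1$ or free of $u_1$, and the first type occurs.

Choose a smooth convex body whose intersection with $\{|u_1|\le1\}$ is the product of $[-1,1]$ and a ball. Let $\phi$ be a nonidentity increasing diffeomorphism of $\mathbb R$ that is the identity outside $(-1,1)$. Put $g_j(t)=a_j\phi(t/a_j)$ for the first type of outcome and $g_j(t)=t$ for the second. Then $g$ is induced by the diffeomorphism $u\mapsto(\phi(u_1),u_2,\dots,u_r)$ of $\mathcal U$. It is a nontrivial symmetry, and Lemma 2 applies. ∎

### S5 Proof of Theorem 3

Write $f=f^\theta$, $B=\{1,\dots,r\}$ and $N=r+5$. At any $2N^2$ distinct points, the values and gradients of $f$ can be prescribed freely by choosing $\theta$. To see this, use sums of polynomials of the form $\prod_{l\ne i}|u-u_l|^2$ times an affine function. These have degree at most $4N^2-1$.

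Call $u$ *regular* if every $r\times r$ minor of the Jacobian of $f$ is nonzero at $u$. By Fubini's theorem, for almost every $\theta$, almost every $u$ is regular. Near a regular point, $f_B$ is a chart and $f_{r+1}=F\circ f_B$. Put $R(u)=(\partial_1F/\partial_2F)\{f_B(u)\}$. This is a nonzero ratio of two minors.

**Step 1: for almost every $\theta$, no two disjoint grids have the same cross-ratios.** A *grid* is an $N\times N$ array of distinct regular points $u_{ab}$ such that

- $f_1(u_{ab})$ depends only on $a$;
- $f_2(u_{ab})$ depends only on $b$;
- $f_3,\dots,f_r$ are constant on the array.

These requirements are $rN^2-2N-r+2$ independent linear equations in the values of $f$. The *cross-ratios* of the grid are
$$\frac{R(u_{ab})R(u_{11})}{R(u_{a1})R(u_{1b})},\qquad2\le a,b\le N.$$

Consider the open set of $(\theta,(u_{ab}),(u'_{ab}))$ for which all $2N^2$ points are distinct and regular. Requiring both arrays to be grids, with equal cross-ratios, imposes
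$$2(rN^2-2N-r+2)+(N-1)^2=2rN^2+r^2+2r$$
equations.

These equations have linearly independent differentials in $\theta$. Indeed, the grid equations involve only values of $f$. Each cross-ratio equation can be varied through $\nabla f_{r+1}(u_{ab})$, which occurs in no other equation. The points contribute $2rN^2$ variables, so the solution set is a manifold of dimension less than $\dim\theta$. Its projection onto $\theta$ is null. From now on, fix $\theta$ outside the two null sets found so far.

**Step 2: a nontrivial symmetry produces two such grids.** Let $\pi$ be absolutely continuous, and suppose that $\nu=f\pi$ has a nontrivial symmetry $g$. The marginals $\nu_j$ are absolutely continuous. Extend each $g_j$ monotonically to the smallest interval containing its domain.

Each $g_j$ has a finite derivative $\nu_j$-almost everywhere. The image under $g_j$ of $\{g_j'=0\}$ is Lebesgue null, and $g_j\nu_j$ is absolutely continuous. Hence $g_j'>0$ almost everywhere under $\nu_j$.

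Since $g\nu\sim\nu$, for $\pi$-almost every $u$ there is a regular $u'$ with $g\{f(u)\}=f(u')$. On a set of positive probability, $f(u')\ne f(u)$. The regular set has a countable base of open sets on which $f_B$ is a chart. We can therefore find two disjoint such sets $O,O'$, and a set $S\subset O$ with $\pi(S)>0$, such that for every $u\in S$:

- $g\{f(u)\}\in f(O')$;
- each $g_j$ has a finite positive derivative at $f_j(u)$.

Let $F$ and $\tilde F$ represent $f_{r+1}$ in the two charts. On $A=f_B(S)$, which has positive Lebesgue measure,
$$g_{r+1}\{F(s)\}=\tilde F\{g_B(s)\}.$$
By Fubini's theorem, almost every $s\in A$ is a limit point of $A$ along each of the first two coordinate lines through $s$. At such points we can differentiate along $A$ in both directions. This gives
$$R(u)=R(u')\,g_1'(s_1)/g_2'(s_2),\tag{S8}$$
where $u\in O$ and $u'\in O'$ have coordinates $s$ and $g_B(s)$.

By the Lebesgue density theorem, a set of positive measure contains a translated and rescaled copy of any finite set. So (S8) holds on some $N\times N$ product array in $(s_1,s_2)$ with the other coordinates constant. The corresponding points form a grid in $O$, and their images form a grid in $O'$. The factors $g_1'$ and $g_2'$ cancel from the cross-ratios. This contradicts Step 1, so $\nu$ is rigid.

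**Step 3: identification.** Part (i) follows from Lemmas 1 and 2. If $p\ge2r+1$, each index set in Condition 3 has at least $r$ elements. The corresponding coordinates of $f$ are countable-to-one on the regular set, and the $h_{j,x}$ are one-to-one. The conditional laws in Condition 3 are therefore discrete. Part (ii) follows from Lemmas 2 and 3. ∎

### S6 Proofs of Theorem 4 and Corollary 1

Suppose that (4) fails. Then there are $g_n\in\mathcal H_L$ with
$$\delta_n=\sup_{t\in M}|g_n(t)-t|>0,\qquad\eta_n=d_H\{g_n(M),M\}=o(\delta_n).$$
Since $\delta_n\le\operatorname{diam}M+\eta_n$, the sequence $\delta_n$ is bounded and $\eta_n\to0$. By the Arzelà–Ascoli theorem, every subsequence of $g_n$ has a locally uniform limit point in $\mathcal H_L$. Any such limit maps $M$ onto $M$, so it is the identity on $M$ by Theorem 1(i). Hence $\delta_n\to0$.

Put $v_n=(g_n-\mathrm{id})/\delta_n$, so that $|v_{n,j}|\le1$ on $I_j$. Take a chart from §S2, Step 1, at any $a\in M$. Since $g_n(t)$ is within $\eta_n$ of $M$, Taylor expansion gives, for every $k$ and uniformly near $a$,
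$$v_{n,k}\{F^k(s)\}=\sum_{l\in B}\partial_lF^k(s)\,v_{n,l}(s_l)+O(\delta_n+\eta_n/\delta_n).\tag{S9}$$

**Step 1: compactness.** Call a sequence *asymptotically Lipschitz* if it is uniformly within $o(1)$ of functions with a common Lipschitz constant. We use the averaging method from the theory of functional equations (Aczél, 1966).

Let $a$ be interior, fix $b\in B$, and take $k,c,F$ as in §S2. Set $s_l=a_l$ for $l\ne b,c$. Let $\chi$ be a smooth probability density supported near $a_c$. Solving (S9) for $v_{n,b}$ and integrating gives
$$v_{n,b}(s_b)=\int\frac{v_{n,k}\{F(s)\}}{\partial_bF(s)}\chi(s_c)\,ds_c-\sum_{l\in B\setminus\{b\}}\int\frac{\partial_lF(s)}{\partial_bF(s)}v_{n,l}(s_l)\chi(s_c)\,ds_c+o(1).$$
In the sum, $s_b$ enters only through fixed smooth functions. The same is true of the first integral after changing variable from $s_c$ to $F(s)$. Since the $v_{n,j}$ are bounded, $v_{n,b}$ is asymptotically Lipschitz near $a_b$.

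Every interior value of $I_j$ is attained at an interior point of $M$. There $dt_j\ne0$, so $B$ can be chosen to contain $j$. Thus $v_{n,j}$ is asymptotically Lipschitz near every interior point of $I_j$. By (S1) and (S9), $v_n$ is asymptotically Lipschitz near every point of $M$, including boundary points.

A subsequence therefore converges uniformly on $M$ to a Lipschitz field $V(t)=(v_1(t_1),\dots,v_p(t_p))$ with $\max|V|=1$. By (S9), $V$ is tangent to $M$.

**Step 2: the limit generates symmetries.** Let $a\in\partial M$. Since $g_n(a)=a+\delta_nV(a)+o(\delta_n)$ is within $\eta_n$ of $M$, we have $\nabla\psi\cdot V_B(a)\ge0$. There are also $t_n\in M$ with $|g_n(t_n)-a|\le\eta_n$. These satisfy $t_n=a-\delta_nV(a)+o(\delta_n)$, which gives the reverse inequality. So $V$ is tangent to $\partial M$, and its flow consists of homeomorphisms of $M$.

Each $v_j$ is locally Lipschitz in the interior of $I_j$. An endpoint of $I_j$ is attained at a boundary point of $M$, where $t_j$ has nonzero derivative along an inward curve. Restricting $V_j$ to that curve shows that $v_j$ is also Lipschitz near the endpoint.

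By uniqueness for the scalar equations $\dot y=v_j(y)$, the flow of $V$ is coordinatewise increasing. Theorem 1(i) makes it the identity. Then $V=0$, a contradiction. This proves (4).

**Step 3: the estimator.** Since $\tau(M_0)=M_1$, we have $d_H\{\tau(\widehat M_0),\widehat M_1\}\le(L+1)\eta$. Minimality and the triangle inequality give
$$d_H\{\widehat\tau(M_0),M_1\}\le2(L+1)\eta.$$
Apply (4) to $\tau^{-1}\circ\widehat\tau\in\mathcal H_{L^2}$. This yields $\sup_{M_0}|\widehat\tau-\tau|\le C\eta$, and hence $\sup_{M_1}|\widehat\tau^{-1}-\tau^{-1}|\le CL\eta$.

Each component of the estimated integrands in (3) is an $(L+1)$-Lipschitz function of one coordinate. Replacing $\widehat\mu_x$ by $\mu_x$ therefore changes the integrals by $O(\omega)$. Replacing $\widehat\tau$ by $\tau$ then costs $O(\eta)$, and replacing $\widehat q$ by $q$ costs $O(|\widehat q-q|)$. ∎

*Proof of Corollary 1.* Assumption 1 was used only to obtain (3), which also follows from latent ignorability. Put $T_i=m(U_i,X_i)$. Hoeffding's inequality and a union bound give $\max_i|Y_i-T_i|=O_p\{(\log n/K)^{1/2}\}$.

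For small $\varepsilon$, the set $M_x$ is covered by $O(\varepsilon^{-r})$ balls of radius $\varepsilon$, each with $\mu_x$-probability at least a constant times $\varepsilon^r$. A second union bound shows that the points $T_i$ in group $x$ are within Hausdorff distance $O_p\{(\log n/n)^{1/r}\}$ of $M_x$.

The one-dimensional empirical laws of these points have Wasserstein error $O_p(n^{-1/2})$, and $\widehat q-q=O_p(n^{-1/2})$. Since $r\ge2$, Theorem 4 gives the result. ∎
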